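# Beating Random Search: A Subspace Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter optimizers are often scored by how many samples Random Search needs in order to match them. We determine how large this advantage can be when the objective is known only to be a polynomial of degree $d$ on the Boolean cube. For fixed $d$, matching $2^k$ random samples takes $\tilde\Theta(k^d)$ evaluations. The upper bound is independent of the number of variables, assumes no sparsity or norm bound, and uses one parallel round. The lower bound holds for adaptive algorithms. For growing $d=o(k)$ the answer is $\binom kd^{1+o(1)}$.

Uniform sampling cannot achieve this. On quadratics in high dimension, no algorithm that works from independent uniform samples beats Random Search by more than a constant factor.

Our algorithm rests on a geometric result. For every $n$ there is a random linear subspace of $\mathbb R^n$, of dimension $O(k\log^3 k)$, that meets any given subset of $\{-1,1\}^n$ of density $2^{-k}$ with probability $0.99$. This dimension is optimal up to the logarithmic factor.

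## 1 Introduction

Tuning a learning system amounts to minimizing a function
$$f:\{-1,1\}^n\to\mathbb R$$
that maps a configuration to its test error. Each evaluation requires a training run. The standard baseline is Random Search [BB12], and new methods are commonly compared with Random Search on a multiplied budget [LJD+18].

Hazan, Klivans and Yuan [HKY18] proposed to model $f$ as a sparse, low-degree polynomial and to recover it from uniform samples by compressed sensing. Their theorems rest on the recovery of $f$. One of their main empirical findings is of another kind: their algorithm, Harmonica, does better than Random Search with eight times the budget.

This yardstick has a precise meaning. The best of $2^k$ random configurations lies at about the $2^{-k}$ quantile of $f$. We ask how many evaluations are needed to reach that quantile in the following setting:

1. Evaluations are the cost, and they should be made in parallel if possible.
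2. The number of variables is unrestricted, so $f$ cannot be recovered.
3. The degree of $f$ is at most $d$, and nothing else is known about it.

Random Search uses about $2^k$ evaluations, and interpolation uses about $n^d$. We show that $k$ can take the place of $n$ in the second bound.

### 1.1 Our contribution

We evaluate $f$ only on low-dimensional subspaces of $\mathbb R^n$, spanned by fragments of random configurations. A polynomial can be interpolated cheaply on such a subspace, and the subspace contains exponentially many configurations. As a result, for fixed degree, **$T$ parallel evaluations are worth $2^{\tilde\Theta(T^{1/d})}$ samples of Random Search, in any dimension.**

Let $Q(k,d)$ be the number of evaluations needed to reach the $2^{-k}$ quantile. Our results are as follows.

- For all $1\le d\le k$ and absolute constants $c,C>0$,
$$\frac{(ck/d)^d}{\log(2k/d)}\;\le\; Q(k,d)\;\le\;\Big(C\,\frac kd\,\log^3\frac{2k}d\Big)^d$$
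(Theorems 4 and 10). The algorithm is non-adaptive. It extends to noisy evaluations and to continuous hyperparameters.
- An oblivious random subspace of dimension $\tilde O(k)$ hits any given subset of the cube of density $2^{-k}$ (Lemma 5 and Corollary 7).
- With independent uniform samples, reaching the same quantile takes $\Omega(\min\{2^k,n^{1/8}\})$ evaluations already for $d=2$, however the samples are processed (Theorem 11).

For fixed $d$, a polylogarithmic gap remains between the two bounds on $Q$. The results are asymptotic, and the constants in our proofs are too large for direct practical use.

### 1.2 Previous work

**Quantiles as a goal.** Judging a solution by the fraction of solutions that it beats is the premise of ordinal optimization [HSV92] and of domination analysis [AGK04]. The latter studies running time on explicitly given instances. We know of no earlier study of the query complexity of this goal for polynomials.

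**Polynomial surrogates.** The exact optimization guarantee of [HKY18] is proved for sparse polynomials, and its cost grows with the sparsity and with $\log n$. Bounded polynomials of constant degree can be learned to constant $L_2$ error from $O(\log n)$ samples [EI22], but such an error bound does not control the quantile of the surrogate's minimizer. Van Doornmalen, Molina, Verdugo and Verschae [DMVV26] study surrogates that are accurate at every point and hence safe to optimize. They show that the cost is of order $n^d$ without noise and $n^{d+1}$ with noise. For the purpose of matching Random Search, our results replace $n$ by $\tilde O(k)$ in both bounds.

**Random embeddings.** Optimization in a random subspace is a familiar approach for objectives of low effective dimension [WZH+13, NMP19]. We make no such assumption. The closest tool on the cube is due to Amireddy, Behera, Paraashar, Srinivasan and Sudan [ABP+24]. They hash the variables, with random signs, into $m$ buckets, and show that the resulting $m$-dimensional cube samples dense sets well. That cube meets $\{x_1=\dots=x_k=1\}$ only if no two of these $k$ variables share a bucket with opposite signs. Constant success probability therefore requires $m=\Omega(k^2)$, and interpolation then costs $\Omega_d(k^{2d})$. Reaching the exponent $d$ requires a different construction.

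**Techniques.** The main tool is the spread lemma [ALWZ21, FKNP21], in a variant that we prove by the planting argument of [MNSZ22]. To produce a spread measure, we combine the entropy bound on conditional biases, as in [Mar86], with two-level hashing in the style of [FKS84]. The treatment of noise uses standard optimal design [Fed72, LSW20]. The lower bounds adapt an argument from adaptive sensing [DA12, ACD13] and a proof of the FKN theorem [FKN02, OD14].

## 2 Setup and definitions

Throughout, $k$ and $d$ are positive integers and $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences. A *$\rho$-random subset* contains each element independently with probability $\rho$.

### 2.1 Degree and rank

The degree of $f:\{-1,1\}^n\to\mathbb R$ is the degree of its multilinear expansion. For example, a sum of any number of decision trees of depth $d$ has degree at most $d$.

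**Definition 1.** The *rank* of $x$ is $\Pr[f(Z)<f(x)]$, where $Z$ is uniform on the cube. A point is *$k$-good* if its rank is less than $2^{-k}$. We let $Q(k,d)$ be the least $T$ such that, for every $n$, some randomized adaptive algorithm with $T$ evaluations outputs a $k$-good point with probability at least $2/3$ for every $f$ of degree at most $d$.

The $k$-good points form a sublevel set $\{f\le v_k(f)\}$ of density at least $2^{-k}$, where $v_k(f)$ is their largest value. When $n\le k$, they are exactly the minimizers.

Random Search with $N$ samples improves on a $k$-good point with probability less than $N2^{-k}$. If $n\ge k$ and $f$ has no ties, it needs $\Theta(2^k)$ samples to find one.

### 2.2 Spread distributions

**Definition 2.** A random subset $S$ of a finite set $U$ is *$(\lambda,p)$-spread* if $\Pr[F\subseteq S]\le\lambda p^{|F|}$ for every $F\subseteq U$.

The usual spread lemma has $\lambda=1$. We allow a larger $\lambda$ so that our bounds are uniform in $d$. The proof is in Appendix A.

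**Lemma 3 (Spread lemma with slack).** Let $S$ be $(\lambda,p)$-spread, with $\lambda>1$ and $0<p\le 1/4$. Let $t\ge0$ be an integer with $\mathbb E|S|\le 2^t\log\lambda$. Then the union of $t+1$ independent $4p$-random subsets of $U$ contains a set in the support of $S$ with probability at least $\lambda^{-3}$.

## 3 Basic Algorithm and Main Theoretical Results

The basic algorithm draws a few subspaces, interpolates $f$ on the configurations inside them, and returns the best of these configurations. For $y\in\{-1,1\}^n$ and $P\subseteq[n]$, let $y|_P\in\mathbb R^n$ agree with $y$ on $P$ and vanish elsewhere.

> **Algorithm 1: Splice**
>
> 1. Input: an oracle for $f$ and integers $1\le d\le k$.
> 2. Run Procedure 2 with $\tau=d$, independently $R=2^{3d+10}$ times, to obtain $V_1,\dots,V_R$. Let $\mathcal X$ consist of $(1,\dots,1)$ and all cube points in $V_1\cup\dots\cup V_R$.
> 3. Let $\phi:\mathcal X\to\mathbb R^D$ list a basis for the restrictions to $\mathcal X$ of polynomials of degree at most $d$.
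> 4. Evaluate $f$ at $D$ points of $\mathcal X$ whose images under $\phi$ are linearly independent.
> 5. Return a minimizer over $\mathcal X$ of the interpolant.

> **Procedure 2: Random Subspace**
>
> 1. Input: integers $1\le\tau\le k$. Set $\ell=\lceil\ln(k/\tau)\rceil+8$, $r=\lceil 20k/\ell\rceil$ and $m=3\cdot10^6k\ell^3$.
> 2. Assign each coordinate independently and uniformly to one of $r$ *blocks*.
> 3. Split each block $\ell$ times, independently. One splitting assigns each coordinate of the block independently and uniformly to one of $120\ell^2$ *cells*. The blocks and all the cells are the *pieces*. Pieces are labeled, and count as distinct even if they are equal as sets.
> 4. Let $U$ be the set of pairs $(P,y)$, with $P$ a piece and $y\in\{-1,1\}^n$. Let $W$ be a $\min\{1,120\ell\,2^{-n}\}$-random subset of $U$.
> 5. Return $V=\operatorname{span}\{y|_P:(P,y)\in W\}$ if $|W|\le m$, and $V=\{0\}$ otherwise.

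**Theorem 4 (Noiseless optimization).** For every $n$ and every $f$ of degree at most $d\le k$, Algorithm 1 returns a $k$-good point with probability at least $0.98$. Its evaluations are non-adaptive, and their number is at most
$$M(k,d):=\Big(C\,\frac kd\,\log^3\frac{2k}{d}\Big)^d .$$

The theorem follows from a property of Procedure 2 that does not involve polynomials.

**Lemma 5 (Hitting).** The subspace $V$ has dimension at most $m=O(k\log^3(2k/\tau))$. For every $A\subseteq\{-1,1\}^n$ of density at least $2^{-k}$,
$$\Pr[V\cap A\ne\emptyset]\ge 2^{-3\tau-8}.$$

The idea is that a uniform point of $A$ lacks at most $k$ bits of entropy. We charge this deficit to the coordinates, in a way that depends on the point. A typical point can then be cut into pieces that carry a bounded charge each, up to a small total excess. The resulting set of fragments is spread, so a few random fragments per piece suffice to assemble some point of $A$.

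We first record a hashing estimate. Call $\beta\in[-1,1]^I$ *$u$-tame* if $\sum_i\beta_i\le u$ and $\sum_i\beta_i^2\le u$. In that case $(\beta_i^2)_i$ is also $u$-tame. Write $\beta(J)=\sum_{i\in J}\beta_i$.

**Fact 6.** If $\beta$ is $u$-tame, $J$ is a $\rho$-random subset of $I$, and $s\ge0$, then $\mathbb E\,e^{s\beta(J)}\le\exp(\rho u(e^s-1))$.

*Proof.* The power series gives $e^{s\beta_i}-1\le s\beta_i+(e^s-1-s)\beta_i^2$. Sum this over $i$ and use $\prod_i(1+\rho(e^{s\beta_i}-1))\le\exp(\rho\sum_i(e^{s\beta_i}-1))$. ∎

*Proof of Lemma 5.* The dimension bound is immediate. The parameters satisfy
$$20k\le r\ell\le 29k,\qquad e^{-\ell}\le e^{-8}\tau/k. \tag{1}$$
There are at most $121r\ell^3$ pieces, so $\mathbb E|W|\le120\cdot121\cdot29\,k\ell^3\le m/6$. By the Chernoff bound, $\Pr[|W|>m]\le2^{-m}$. If $120\ell\,2^{-n}\ge1$, then $W=U$, $|W|\le m$, and $V$ contains the whole cube. We therefore assume $120\ell\,2^{-n}<1$.

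*Step 1: charges.* Let $X$ be uniform on $A$. For $x\in A$ define
$$b_i(x)=\mathbb E[X_i\mid X_{<i}=x_{<i}],\qquad \beta^x_i=b_i(x)\,x_i,\qquad \nu_i(x)=\frac{1+\beta_i^x}{2}.$$
Thus $\nu_i(x)=\Pr[X_i=x_i\mid X_{<i}=x_{<i}]$ and $\prod_i\nu_i(x)=1/|A|$.

A random sign with mean $b$ has at most $1-b^2/2$ bits of entropy. Since $X$ has entropy at least $n-k$, the chain rule gives $\mathbb E\sum_ib_i(X)^2\le2k$. Now write
$$\sum_i\beta_i^X=\sum_ib_i(X)^2+\sum_ib_i(X)\big(X_i-b_i(X)\big).$$
The first sum exceeds $16k$ with probability at most $1/8$. The second is a sum of martingale differences and has second moment at most $2k$, so it exceeds $4k$ with probability at most $1/8$. Hence $\beta^x$ is $20k$-tame for at least $3/4$ of the points $x\in A$. The charges do not depend on the randomness of the procedure.

*Step 2: cutting a point into pieces.* A block is *resolved for $x$* if, in one of its splittings, every cell $P$ has $\beta^x(P)\le2$. Let $\mathcal P(x)$ consist of the cells of the first such splitting of each resolved block, together with the unresolved blocks. These pieces partition $[n]$. Put
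$$\operatorname{ex}(x)=\sum_{B\text{ unresolved}}\max\{\beta^x(B),0\}.$$
If $I$ is a union of $j$ pieces of $\mathcal P(x)$, then
$$\beta^x(I)\le 2j+\operatorname{ex}(x). \tag{2}$$

Fix $x$ such that $\beta=\beta^x$ is $20k$-tame. A given block $B$ is a $1/r$-random set, so Fact 6 gives $\mathbb E\,e^{\beta(B)}\le e^{2\ell}$. The same bound holds for the squared charges. Hence the restriction of $\beta$ to $B$ is $4\ell$-tame, except with probability $2e^{-2\ell}$.

Condition on a block with this property, and apply Fact 6 with $\rho=1/(120\ell^2)$ and $e^s=30\ell$. A given cell has charge above 2 with probability at most $e/(30\ell)^2$. A splitting therefore fails with probability at most $120e/900<1/e$. Altogether, $B$ is unresolved with probability at most $2e^{-2\ell}+e^{-\ell}\le2e^{-\ell}$.

The contribution of $B$ to $\operatorname{ex}(x)$ is at most $4\ell\cdot\mathbf 1[B\text{ unresolved}]+e^{\beta(B)-4\ell}$, which has expectation at most $9\ell e^{-\ell}$. By (1),
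$$\mathbb E\operatorname{ex}(x)\le 9r\ell e^{-\ell}\le261e^{-8}\tau\le\tau/10 .$$
Let $G=\{x\in A:\operatorname{ex}(x)\le\tau/2\}$. Markov's inequality gives $\mathbb E|G|\ge\frac34\cdot\frac45|A|$. So $|G|\ge|A|/4$ with probability at least $1/3$ over the pieces. Fix pieces for which this holds.

*Step 3: the fragments are spread.* Draw $x$ uniformly from $G$. For each $P\in\mathcal P(x)$, let $y^P$ agree with $x$ on $P$ and have fresh uniform signs elsewhere. Set
$$S=\{(P,y^P):P\in\mathcal P(x)\}\subseteq U.$$
We claim that $S$ is $(\lambda,p)$-spread with $\lambda=2^{\tau+2}$ and $p=e^22^{-n}$.

Let $F=\{(P_1,y^1),\dots,(P_j,y^j)\}$. We may assume that its pieces are distinct and pairwise disjoint, since otherwise $\Pr[F\subseteq S]=0$. Let $I$ be their union, and let $a\in\{-1,1\}^I$ agree with each $y^h$ on $P_h$. Let $G_F$ be the set of $x\in G$ such that $x_I=a$ and $P_1,\dots,P_j\in\mathcal P(x)$. Then
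$$\Pr[F\subseteq S]=\frac{|G_F|}{|G|}\,2^{|I|-jn}.$$
For $x\in G_F$, inequality (2) gives $\prod_{i\in I}\nu_i(x)\le2^{-|I|}e^{2j+\tau/2}$. Consequently
$$\frac{|G_F|}{|A|}=\sum_{x\in G_F}\prod_{i=1}^n\nu_i(x)\le2^{-|I|}e^{2j+\tau/2}\sum_{x\in A:\,x_I=a}\ \prod_{i\notin I}\nu_i(x).$$

The last sum is at most 1. To see this, generate a string from left to right. Copy $a_i$ when $i\in I$, and otherwise draw from the law of $X_i$ given the current prefix (arbitrarily, if $X$ never has that prefix). The summand is the probability that this process outputs $x$.

Since $|G|\ge|A|/4$, we obtain $\Pr[F\subseteq S]\le4e^{\tau/2}p^j\le\lambda p^j$, as claimed.

*Step 4: assembling a point.* Take $t=4\ell-1$. By (1),
$$|S|\le120r\ell^2\le3480k\ell\le2\ell e^{\ell}\tau\le2^t\log\lambda.$$
Also $(t+1)\cdot4p=16e^2\ell\,2^{-n}\le120\ell\,2^{-n}<1$. So $W$ can be coupled to contain the union of $t+1$ independent $4p$-random sets.

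By Lemma 3, with probability at least $2^{-3\tau-6}$ the set $W$ contains a set in the support of $S$. The vectors $y|_P$ of that set sum to a point of $A$. Taking into account the choice of pieces and the event $|W|>m$,
$$\Pr[V\cap A\neq\emptyset]\ge\tfrac13\,2^{-3\tau-6}-2^{-m}\ge2^{-3\tau-8}.\qquad∎$$

*Proof of Theorem 4.* Apply Lemma 5 to the set of $k$-good points. All $R$ subspaces miss it with probability at most $e^{-4}<0.02$. The interpolant equals $f$ on $\mathcal X$, so the output is $k$-good whenever $\mathcal X$ contains a $k$-good point.

In linear coordinates on $V_j$, a polynomial of degree at most $d$ on $\mathbb R^n$ becomes a polynomial of degree at most $d$ in at most $m$ variables. Hence
$$D\le1+R\binom{m+d}{d}\le1+2^{3d+10}\Big(\frac{2em}{d}\Big)^d\le M(k,d).\qquad∎$$

**Remark.** The degree assumption cannot be replaced by a bound on spectral norm or on decision tree size. The negated indicator of an unknown pattern on $x_1,\dots,x_k$ has spectral norm 1 and a tree with $k+1$ leaves. Its $k$-good points are those matching the pattern, and finding one takes $\Omega(2^k)$ evaluations.

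### 3.1 Application: Hitting Dense Sets with Low-Dimensional Subspaces

**Corollary 7.** For all $n,k$ and $0<\delta\le1/2$, there is a random subspace of $\mathbb R^n$, of dimension $O(k\log^3(2k)\log(1/\delta))$, that meets each $A\subseteq\{-1,1\}^n$ of density at least $2^{-k}$ with probability at least $1-\delta$. When $n\ge k$, no dimension bound below $k-1$ is possible.

*Proof.* Take the sum of $\lceil2^{11}\ln(1/\delta)\rceil$ independent outputs of Procedure 2 with $\tau=1$.

For the converse, the vectors of an $m$-dimensional subspace are determined by some $m$ coordinates. So the subspace contains at most $2^m$ cube points. It therefore meets the subcube given by a uniformly random pattern on $x_1,\dots,x_k$ with probability at most $2^{m-k}$. ∎

**Comparison with subspaces over $\mathbb F_2$.** A random affine subspace of $\mathbb F_2^n$ of dimension $k+O(1)$ also hits $A$ with constant probability, by pairwise independence. For large $n$, however, even real linear functions restrict to arbitrary functions on it, so interpolation saves nothing. This is why we need low dimension over $\mathbb R$.

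## 4 Splice: The Full Algorithm

Real objectives are noisy, only approximately polynomial, and often have continuous arguments. To handle noise and approximation error, we replace interpolation by regression.

> **Algorithm 3: Splice with regression**
>
> 1. Construct $\mathcal X$ and $\phi$ as in Algorithm 1.
> 2. Choose $x_1,\dots,x_T\in\mathcal X$, with repetitions allowed, to maximize the determinant of $\Gamma=\sum_t\phi(x_t)\phi(x_t)^\top$.
> 3. Evaluate at these points, and fit a linear function $\tilde f$ of $\phi$ by least squares.
> 4. Return a minimizer $x^\star$ of $\tilde f$ over $\mathcal X$.

**Theorem 8 (Noisy optimization).** Suppose $\|f-g\|_\infty\le\eta$ for some $g$ of degree at most $d\le k$. Suppose each evaluation carries independent additive noise $\xi$ with $\mathbb E\,e^{s\xi}\le e^{s^2\sigma^2/2}$ for all real $s$. Let $\varepsilon>0$, $M=M(k,d)$ and
$$T\ge CM\Big(1+\frac{\sigma^2}{\varepsilon^2}\,k\log^3\frac{2k}d\Big).$$
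Then $f(x^\star)\le v_k(f)+\varepsilon+5\eta\sqrt M$ with probability at least $0.9$.

*Proof.* We have $T\ge2D$, so $\Gamma$ is invertible. Fix $x\in\mathcal X$ and let $\kappa=\phi(x)^\top\Gamma^{-1}\phi(x)$. Adding $x$ to the design multiplies the determinant by $1+\kappa$. The leverage scores of the resulting $T+1$ points sum to $D$. Removing the point of least leverage therefore multiplies the determinant by at least $1-D/(T+1)$. By maximality, $\kappa\le D/(T+1-D)\le2D/T$.

The prediction $\tilde f(x)$ is a combination of the observations with weights $w_t=\phi(x)^\top\Gamma^{-1}\phi(x_t)$. These satisfy
$$\sum_tw_tg(x_t)=g(x),\qquad\sum_tw_t^2=\kappa,\qquad\sum_t|w_t|\le\sqrt{2D}.$$
By a union bound, with probability at least $0.95$, every $x\in\mathcal X$ has
$$|\tilde f(x)-f(x)|\le\eta\big(1+\sqrt{2D}\big)+2\sigma\sqrt{D\ln(40|\mathcal X|)/T}.$$
Since $|\mathcal X|\le1+R2^m$, the last term is at most $\varepsilon/2$. Lemma 5 applies to arbitrary sets, so $\min_{\mathcal X}f\le v_k(f)$ with probability at least $0.98$. Finally, $f(x^\star)$ exceeds $\min_{\mathcal X}f$ by at most twice the displayed error. ∎

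Because the bound in Theorem 4 does not involve $n$, a continuous hyperparameter can be encoded with as many bits as we like.

**Corollary 9.** Let $\mu$ be the uniform distribution on $[-1,1]$ or the standard Gaussian. For polynomials of degree at most $d\le k$ on $\mathbb R^n$, a point of rank less than $2^{-k}$ under $\mu^n$ can be found with probability $0.98$ from $M(k+1,d)$ non-adaptive evaluations.

*Proof.* Replace each variable by $\sum_{j\le b}2^{-j}z_j$ or by $b^{-1/2}\sum_{j\le b}z_j$, respectively, using $b$ fresh signs. The degree does not increase. The law of this sum has Kolmogorov distance $\Delta_b\to0$ from $\mu$.

A set $\{f<v\}$ meets each axis-parallel line in at most $d$ intervals. Changing one coordinate distribution at a time, we see that its measure changes by at most $2nd\Delta_b$. Choose $b$ so that this is at most $2^{-k-1}$, and apply Theorem 4 with $k+1$. ∎

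### 4.1 Algorithm attributes

**Scalability.** Additional hyperparameters, relevant or not, do not increase the bound on the number of evaluations.

**Optimization time.** Algorithm 1 runs in time $2^{O(m)}\operatorname{poly}(n)$. The cube points of a subspace can be listed from $m$ determining coordinates. A basis $\phi$ can be extracted from the kernel $\sum_{|J|\le d}\prod_{i\in J}x_ix'_i$ on $\mathcal X$, which depends only on Hamming distance. Polynomial time should not be expected, since the case $n=k$, $d=2$ contains Max-Cut.

**Parallelizability.** All evaluation points are chosen in advance. We show next that, for fixed $d$, further rounds could save only a polylogarithmic factor.

## 5 Lower bounds

### 5.1 Adaptive algorithms

**Theorem 10.** For all $1\le d\le k$, we have $Q(k,d)\ge(ck/d)^d/\log(2k/d)$.

*Proof.* We use at most $k$ variables, so the algorithm must find an exact minimizer. We draw $f$ at random and fix the algorithm's coins, keeping the success probability at least $2/3$.

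In both constructions below, an evaluation reveals one linear functional of a hidden vector $a$. We may assume that the number $T$ of evaluations is less than the dimension of $a$. By Gram–Schmidt, replacing redundant queries with new ones, we may also assume that the adaptively chosen functionals $u_1,\dots,u_T$ are orthonormal. If $a$ is standard Gaussian, induction shows that the answers are independent standard Gaussians. Given the answers, the component of $a$ orthogonal to the queries is standard Gaussian in that orthogonal complement.

*Degree one.* Let $f(x)=a\cdot x$ with $a\sim N(0,I_k)$, and let $\Pi$ project onto the span of the queries. Given the answers, $a'=2\Pi a-a$ has the same law as $a$. So with probability at least $1/3$ the output is a minimizer for both vectors. In that case their signs agree, so $a\cdot a'>0$, which means $|\Pi a|^2>|a|^2/2$. Since $\mathbb E\big[|\Pi a|^2/|a|^2\big]=T/k$, Markov's inequality gives $T\ge k/6$.

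*Degree $d\ge2$.* Let $q=\lfloor k/d\rfloor$ and $N=q^d$, and suppose first that $N\ge40$. Use variables $y_{j,i}=(1+x_{j,i})/2$ for $j\in[d]$ and $i\in[q]$. Let $a=g+\theta e_J$, where $g\sim N(0,I_N)$, the index $J$ is uniform in $[q]^d$, and $\theta=4\sqrt{\ln N}$. Define
$$f=-\sum_{i\in[q]^d}a_i\,y_{1,i_1}\cdots y_{d,i_d}+\Lambda\sum_{j=1}^d\Big(\sum_{i=1}^qy_{j,i}-1\Big)^2.$$
Here $\Lambda$ depends only on $N$ and is chosen so that $\Lambda>2\sum_i|a_i|$ with probability at least $0.99$. Also $\max_i|g_i|<\theta/2$ with probability at least $1-2/N$.

When both events hold, the unique minimizer has a single 1 in each group, at the positions given by $J$. The algorithm thus identifies $J$ with probability at least $0.6$.

Let $\mathbb P_i$ be the law of the answers when $J=i$, and let $\mathbb P_0$ be their law when $a=g$. Under $\mathbb P_i$, the $t$-th answer given the past is $N(\theta u_{t,i},1)$. Therefore
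$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\frac{\theta^2}{2N}\,\mathbb E_0\sum_{t,i}u_{t,i}^2=\frac{\theta^2T}{2N}.$$
By Pinsker's inequality, the probability of identifying $J$ is at most $1/N+\sqrt{\theta^2T/(4N)}$. Hence $T\ge N/(16\ln N)$.

The functions $\pm x_1$ show that at least one evaluation is always needed. So $Q(k,d)\ge cN/\log(2N)$ for every $N\ge1$. To finish, use $q\ge k/(2d)$ and $\log(2N)\le2^d\log(2k/d)$. ∎

Theorems 4 and 10 give $Q(k,d)=\binom kd^{1+o(1)}$ whenever $k/d\to\infty$. Since $Q$ is monotone in $d$, they also show that $Q(k,d)=2^{o(k)}$ if and only if $d=o(k)$.

### 5.2 Uniform sampling

One stage of Harmonica sees $f$ only at independent uniform points. Without a further assumption such as sparsity, these points give essentially no advantage over Random Search.

**Theorem 11.** Suppose an algorithm sees $f$ at $T$ independent uniform points and may output any point of $\{-1,1\}^n$. If its output is $k$-good with probability at least $2/3$ for every quadratic $f$, then $T\ge c\min\{2^k,n^{1/8}\}$.

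*Proof.* As before, $T\ge1$. Suppose that $T\le c_0\min\{2^k,n^{1/8}\}$, where the small constant $c_0$ is chosen last. On $\mathbb R^n$ we use the normalized norms $\|v\|_s=(\frac1n\sum_i|v_i|^s)^{1/s}$, and we write $|v|$ for the Euclidean norm.

Let $f(x)=(w\cdot x)^2$ with $w\sim N(0,I_n/n)$, so that $w\cdot v\sim N(0,\|v\|_2^2)$ for fixed $v$. Let $z_1,\dots,z_T$ be the samples, let $H$ be their span, and let $\Pi$ project onto $H$. We reveal every $w\cdot z_t$ to the algorithm.

*Cube points near $H$ are near a sample.* The vectors $\zeta_i=(z_{1,i},\dots,z_{T,i})$, for $i\in[n]$, are independent and uniform in $\{-1,1\}^T$. There are at most $16T^4$ parities of degree at most 4 in $T$ variables. Their empirical Gram matrix has expected squared Frobenius distance at most $256T^8/n$ from the identity. So with probability at least $0.99$, every polynomial $\psi$ of degree at most 4 satisfies
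$$\tfrac12\mathbb E\psi^2\le\frac1n\sum_i\psi(\zeta_i)^2\le\tfrac32\mathbb E\psi^2. \tag{3}$$

Assume (3). For $\psi$ of degree at most 2, Bonami's inequality states that $\mathbb E\psi^4\le81(\mathbb E\psi^2)^2$ [OD14]. Applying (3) to $\psi$ and $\psi^2$, and then Hölder's inequality, shows that $\vec\psi=(\psi(\zeta_i))_i$ satisfies
$$\|\vec\psi\|_4\le C\|\vec\psi\|_2,\qquad\|\vec\psi\|_2\le C\|\vec\psi\|_1. \tag{4}$$

Let $x$ be any cube point, and put $\delta=\|x-\Pi x\|_2$. We claim that for some $t$ and some sign, the vector $v=x\mp z_t$ satisfies
$$\|\Pi v\|_2\le C\delta^{3/2}. \tag{5}$$
We may assume that $\delta$ is below a small constant. Write $\Pi x=\sum_ta_tz_t$ and $\psi(\zeta)=(a\cdot\zeta)^2-1$. Coordinatewise, $\vec\psi=(\Pi x-x)(\Pi x+x)$, so $\|\vec\psi\|_1\le2\delta$. By (3) and (4),
$$\mathbb E\psi^2=(|a|^2-1)^2+2\sum_{s\ne s'}a_s^2a_{s'}^2\le C\delta^2.$$
If $a_t$ has the largest magnitude, the sum over $s\neq s'$ is at least $|a|^2(|a|^2-a_t^2)$. Thus $|a\mp e_t|\le C\delta$, and (3) gives $\|v\|_2\le C\delta$.

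The entries of $v$ lie in $\{0,\pm2\}$, so $\|v\|_{4/3}\le\|v\|_2^{3/2}$. By Hölder's inequality and (4),
$$\|\Pi v\|_2^2\le\|v\|_{4/3}\|\Pi v\|_4\le C\delta^{3/2}\|\Pi v\|_2.$$
This proves (5).

*The output has rank $\Omega(1/T)$.* Now let $x$ be the output. Given the algorithm's view, $w\cdot\Pi x$ is determined and $w\cdot(x-\Pi x)\sim N(0,\delta^2)$. Each of the following events has probability at least $0.99$:

1. $|w\cdot x|\ge\delta/100$.
2. $|w\cdot(x-\Pi x)|\le10\delta$.
3. $|w\cdot z_t|\ge1/(100T)$ for all $t$.
4. $|w\cdot h|\le10\sqrt T\,\|h\|_2$ for all $h\in H$.
5. $1/2\le|w|\le2$ and $\sum_i|w_i|^3\le C/\sqrt n$.

Assume these events and (3), and let $\gamma$ be a small constant. If $\delta\ge\gamma/T$, then $|w\cdot x|\ge\gamma/(100T)$ by the first event. Otherwise write $x=\pm z_t+\Pi v+(x-\Pi x)$. Then (5) gives the same conclusion:
$$|w\cdot x|\ge\frac1{100T}-\frac{C\gamma^{3/2}}T-\frac{10\gamma}T\ge\frac\gamma{100T}.$$
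By the fifth event and the Berry–Esseen theorem, the rank of $x$ is at least
$$\Pr_Z\Big[|w\cdot Z|<\frac{\gamma}{100T}\Big]\ge\frac{c\gamma}{T}-\frac C{\sqrt n}\ge2^{-k},$$
provided $c_0$ is small enough. So the algorithm succeeds with probability at most $0.06$, a contradiction. ∎

## A Proof of Lemma 3

We use the planting and resampling coupling of [MNSZ22], keeping track of $\lambda$.

*One round.* Let $\mu$ be the law of $S$, let $\pi=4p$, and let $W$ be an independent $\pi$-random set. Put
$$Y=W\cup S,\qquad L(y)=\sum_{s\subseteq y}\mu(s)\pi^{-|s|}.$$
Then $\Pr[Y=y]=L(y)\Pr[W=y]$. Given $S$ and $W$, draw $S'\subseteq Y$, choosing $s'$ with probability $\mu(s')\pi^{-|s'|}/L(Y)$. Since $\Pr[s'\subseteq W\cup s]=\pi^{|s'\setminus s|}$,
$$\mathbb E\big[L(Y)\,4^{|S\cap S'|}\,2^{-|S|}\big]=\sum_{s,s'}\mu(s)\mu(s')\,p^{-|s\cap s'|}2^{-|s|}\le\sum_s\mu(s)2^{-|s|}\sum_{F\subseteq s}\frac{\Pr[F\subseteq S]}{p^{|F|}}\le\lambda .$$
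By Jensen's inequality,
$$\mathbb E\log L(Y)+2\,\mathbb E|S\cap S'|\le\mathbb E|S|+\log\lambda .$$
Moreover, $\Pr[L(W)>0]=\mathbb E[1/L(Y)]\ge2^{-\mathbb E\log L(Y)}$. In particular $\mathbb E\log L(Y)\ge0$. These bounds give
$$\mathbb E|S\cap S'|\le\tfrac12\big(\mathbb E|S|+\log\lambda\big), \tag{6}$$
$$\Pr[W\text{ contains a set in the support of }S]\ge\lambda^{-1}2^{-\mathbb E|S|}. \tag{7}$$

*Iteration.* Let $S_1=S'\setminus W$, so that $S_1\subseteq S\cap S'$. Because $S$ is independent of $W$, the conditional law of $S_1$ given $W$ is again $(\lambda,p)$-spread. Every set in its support, together with $W$, contains a set in the support of $S$.

Repeat the construction on this conditional law with a fresh random set, for $t$ rounds in all. This produces $W_1,\dots,W_t$ and a remainder $S_t$. By (6),
$$\mathbb E|S_t|\le2^{-t}\,\mathbb E|S|+\log\lambda\le2\log\lambda .$$
Apply (7) to the conditional law of $S_t$ given $W_1,\dots,W_t$, using one more random set $W_{t+1}$. Averaging and applying Jensen's inequality, we find that $W_1\cup\dots\cup W_{t+1}$ contains a set in the support of $S$ with probability at least $\lambda^{-1}2^{-\mathbb E|S_t|}\ge\lambda^{-3}$. ∎
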